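\documentclass[onecolumn,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand\de{\mathrm{d}}
\newcommand\pa{\partial}
\newcommand\hx{h_{\mathrm{ext}}}
\newcommand\eps{\varepsilon}
\newcommand\Ph{\mathcal{P}}
\newcommand\Fm{\mathcal{F}}
\newcommand\Hs{\mathfrak{H}}
\newcommand\oP{\mathsf{P}}
\newcommand\oG{\mathsf{G}}
\newcommand\oT{\mathsf{T}}
\newcommand\oS{\mathsf{S}}
\newcommand\oK{\mathsf{K}}
\newcommand\E{\mathbb{E}}

\begin{document}
\title{Stable and unstable blocks of the replica-symmetric Hessian\\ in Gaussian Viana-Bray and L\'evy spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the limit of zero replicas the Hessian at the replica-symmetric saddle-point of a diluted or L\'evy spin glass splits into infinitely many blocks $\rho=0,1,2,\dots$. The de~Almeida-Thouless line is read off from the block $\rho=2$. We determine which of the other blocks can become unstable. The couplings are assumed to be scale mixtures of centred Gaussians, which covers the Gaussian Viana-Bray model and the L\'evy glass but not $\pm J$ bonds. We prove that at every positive temperature and in every uniform field the replica-symmetric equation has at most one non-trivial solution. When it exists, iteration from any non-trivial distribution converges to it. Realizing the blocks on a Hilbert space of analytic functions, we show that the block $\rho=0$ and all odd blocks are stable everywhere except at the critical point, and that no block becomes unstable before $\rho=2$. In zero field and above the percolation threshold, every even block $\rho\geq2$ becomes unstable on cooling. The number of unstable blocks obeys an Arrhenius law as $T\to0$, and we identify its activation energy.
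\end{abstract}
\maketitle

\section{Introduction}\label{intro}

The mean-field theory of a spin glass starts from a replica-symmetric (RS) saddle-point and then tests it against small fluctuations. For the Sherrington-Kirkpatrick (SK) model \cite{SK} both steps are under complete control. The order parameter is one number, and the lemma of Lata{\l}a and Guerra shows that its equation has at most one positive solution \cite{Tal}. The fluctuations fall into a longitudinal, an anomalous and a replicon sector. Only the last one becomes unstable, and it does so at the de~Almeida-Thouless (AT) line \cite{AT}.

In the Viana-Bray (VB) model \cite{ViBr} and in the L\'evy spin glass \cite{CiBo,JEM} the order parameter is a whole distribution of local fields \cite{Remi}. It is computed by iterating a self-consistent equation \cite{MePa,JEM}. Rigorous uniqueness results cover high temperature or low connectivity \cite{GuTo,BCS}. For the $\pm J$ model on the Bethe lattice, a locally stable spin-glass solution was constructed near the critical temperature $T_c$ by bifurcation theory \cite{CCST}. Yu and Polyanskiy proved uniqueness at all temperatures for a related recursion on the Nishimori line \cite{YuPo}. Their comparison of channels relies on the Nishimori symmetry, which a spin glass with symmetric couplings lacks.

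The fluctuations in these models were analyzed by Janzen and Engel \cite{JE}, who extended a method of Weigt and Monasson for disordered chains \cite{WeMo}. They decomposed the Hessian into blocks $\rho=0,1,2,\dots$ labelled by representations of the permutation group, and found an integral equation for each block in the limit of $n\to0$ replicas. The blocks $\rho\geq3$ are positive near $T_c$. The blocks $\rho=0,1$ were shown to be positive to first order in $T_c-T$ in zero field. On this basis the whole AT-line was identified with the instability of the block $\rho=2$. The same integral operators govern the moments of connected correlation functions \cite{LMR,PRR}.

This leaves the question of what the other blocks do away from the critical point. An instability at $\rho=0$ would mean that the saddle-point fails already within the RS sector, as happens for the integer-field solution of $\pm J$ models at $T=0$ \cite{MoDD,PRR}. An instability at $\rho\geq3$ would have no counterpart in the SK model. To our knowledge it has not been asked which of the infinitely many blocks ever become unstable, or how many are unstable at a given temperature.

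Here we answer this question for couplings that are scale mixtures of centred Gaussians. The answer depends on the parity of $\rho$. The odd blocks and the block $\rho=0$ never become unstable, at any $T>0$ and in any uniform field. In zero field and above the percolation threshold, the even blocks $\rho\geq2$ all become unstable, in the order of their labels, and the number of unstable ones grows like $e^{(2\eps_*+o(1))/T}$ with an energy $\eps_*>0$ that we characterize. The main tool is a positivity property of the cavity recursion in Fourier space. It also yields uniqueness of the non-trivial RS solution and global convergence of its iteration, and so extends the Lata{\l}a-Guerra lemma to these models. All results are statements about the $n=0$ equations. We make no claim about the validity of the replica limit or about the true free energy.

Section \ref{model} introduces the equations and states the results. Section \ref{RS} deals with the saddle-point and the blocks $\rho=0,1$. The remaining blocks are treated in section \ref{zero} for zero field and in section \ref{field} for arbitrary field, where we also discuss examples. Section \ref{conc} is a summary. Three technical steps are carried out in the appendices.

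\section{Basic Equations}\label{model}

We consider Ising spins with independent symmetric pair couplings in a uniform field $\hx$ at temperature $T=1/\beta>0$. In the thermodynamic limit the couplings at one site form a Poisson process, whose intensity we call $G(J)$. For the VB model $G=\kappa\,p(J)$, with mean connectivity $\kappa$ and bond distribution $p$. For the L\'evy glass $G=C(\alpha)|J|^{-1-\alpha}$ with $0<\alpha<2$. Throughout the paper we assume
\begin{equation}\label{class}
G(J)=\int_{(0,\infty)}\varpi(\de\tau)\,\gamma_\tau(J),\qquad
\gamma_\tau(J)=\frac{e^{-J^2/4\tau}}{\sqrt{4\pi\tau}},\qquad
\int\de J\,G(J)\min(1,J^2)<\infty,
\end{equation}
with a non-zero positive measure $\varpi$. In particular $G$ is positive and decreasing in $|J|$. We write
\[
\kappa=\int\de J\,G(J)\leq\infty,\qquad
\bar G(x)=\int_{|J|>x}\de J\,G(J),\qquad
t_k=\int\de J\,G(J)\tanh^k(\beta J).
\]
In integrals over $G$ the contributions of $J$ and $-J$ are added first, so $t_k=0$ for odd $k$. For $\kappa>1$ the critical temperature $T_c$ is fixed by $t_2=1$. Otherwise we put $T_c=0$.

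A field $h$ is transmitted through a bond $J$ as
\begin{equation}\label{u}
u(h,J)=\frac1\beta\,\mathrm{atanh}\big(\tanh\beta h\,\tanh\beta J\big)
=\frac1{2\beta}\ln\frac{\cosh\beta(J+h)}{\cosh\beta(J-h)} .
\end{equation}
We have $|u|\leq\min(|h|,|J|)$ and $|\pa_hu|\leq|\tanh\beta J|$. For a probability distribution $\Ph$ on the real line, with characteristic function $\hat\Ph$, define the distribution $\Fm\Ph$ by
\begin{equation}\label{map}
\widehat{\Fm\Ph}(s)=e^{is\hx-\psi_\Ph(s)},\qquad
\psi_\Ph(s)=\int\Ph(\de h)\int\de J\,G(J)\,\big[1-\cos su(h,J)\big].
\end{equation}
The RS saddle-point equation is $\Fm\Ph=\Ph$ \cite{Remi,JEM}. We call $\Ph$ non-trivial if it is not the point mass $\delta_0$. Note that $\Fm\Ph$ is the law of $\hx+\sum_iu_i$, where the $u_i$ form a Poisson process whose intensity $\nu$ is the image of $\Ph\otimes G$ under $u$. Given the moduli $|u_i|$, which are square summable, the signs are independent and unbiased.

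The eigenvalue equation derived in \cite{JE} for the block $\rho$ of the Hessian is
\begin{equation}\label{EV}
\lambda\,\oP\phi=\phi-\oP\oG_\rho\phi,
\end{equation}
with
\[
\oP\phi(h)=\int\Ph(\de\tilde h)\,\phi(h+\tilde h),\qquad
\oG_\rho\phi(h)=\int\de J\,G(J)\,\big(\pa_hu(h,J)\big)^\rho\,\phi\big(u(h,J)\big).
\]
Rescaling all energies preserves the class (\ref{class}). We therefore set $\beta=1$ except where the temperature is varied.

To speak of a spectrum we need a function space. For integer $n$ the block $\rho$ acts on the span of $\cosh^{n-2\rho}h\,\tanh^jh$, $0\leq j\leq n-2\rho$. Accordingly, for $\rho\geq1$ we let $\Hs_\rho$ be the Hilbert space with orthonormal basis
\begin{equation}\label{basis}
e_k(h)=\binom{k+\rho-1}{k-\rho}^{1/2}\,\frac{\tanh^{k-\rho}h}{\cosh^{2\rho}h},\qquad k\geq\rho .
\end{equation}
Since $\pa_hu=\tanh J\,\cosh^2u/\cosh^2h$, we have $\oG_\rho e_k=t_ke_k$. For $\Ph=\delta_0$ this gives exactly the paramagnetic eigenvalues $1-t_k$, $k\geq\rho$, of \cite{JE}. The operator $\oG_\rho$ is compact and non-negative, and all functions in its range have parity $(-1)^\rho$.

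The normalization in (\ref{basis}) is chosen so that
\[
\sum_ke_k(h)e_k(y)=\cosh^{-2\rho}(h-y)=:r_y(h)
\]
is translation invariant. This kernel also links left and right eigenfunctions in \cite{LMR}, and $\Hs_\rho$ is the standard space of a discrete series representation of $SL(2,\mathbb R)$. We have $\phi(y)=\langle r_y,\phi\rangle$, hence $|\phi(y)|\leq\|\phi\|$. In Fourier space $\Hs_\rho$ consists of the functions
\begin{equation}\label{four}
\phi(h)=\int\de s\,w_\rho(s)\,\tilde\phi(s)\,e^{ish}\qquad\text{with}\qquad
\|\phi\|^2=\int\de s\,w_\rho|\tilde\phi|^2<\infty,
\end{equation}
where $w_1(s)=s/[2\sinh(\pi s/2)]$ and $w_\rho$ is its $\rho$-fold convolution. Here $\oP$ multiplies $\tilde\phi$ by $\hat\Ph$. Differentiation turns the equation for $\rho=0$ into the one for $\rho=1$ \cite{JE}. We therefore let the block $\rho=0$ act on primitives of functions in $\Hs_1$ modulo constants, discarding the constant mode as in \cite{JE}. It is then equivalent to the block $\rho=1$.

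Let $\Ph$ solve the RS equation, and put $c(s)=\cos(s\hx)$. The non-zero spectrum of $\oT_\rho=\oP\oG_\rho$ is that of $\oG_\rho^{1/2}\oP\oG_\rho^{1/2}$. The imaginary part of $\hat\Ph$ is odd in $s$ and drops out by parity. This leaves the compact self-adjoint operator
\begin{equation}\label{S}
\oS_\rho=\oG_\rho^{1/2}\;c\,e^{-\psi_\Ph}\;\oG_\rho^{1/2}.
\end{equation}
The spectrum of $\oT_\rho$ is thus real, with spectral radius $\mu_\rho=\|\oS_\rho\|$. We put $\mu_0=\mu_1$. A block is called \emph{stable} if $\mu_\rho<1$, which excludes a zero mode of (\ref{EV}), and \emph{unstable} if $\mu_\rho>1$. We shall see that in zero field this is the same as the block being positive definite or having a negative eigenvalue, respectively. For $\rho=2$ it is, in any field, the criterion for the AT-line used in \cite{JE,JEM}.

Under assumption (\ref{class}) and for $T>0$ we prove the following.
\begin{itemize}
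\item[(A)] If $\hx\neq0$ or $T\geq T_c$, the RS equation has exactly one solution $\Ph_*$, and $\Fm^l\Ph\to\Ph_*$ weakly as $l\to\infty$ for every $\Ph$. If $\hx=0$ and $T<T_c$, it has exactly one non-trivial solution $\Ph_*$, and $\Fm^l\Ph\to\Ph_*$ for every non-trivial $\Ph$.
\item[(B)] At $\Ph_*$ the block $\rho=0$ and all odd blocks are stable whenever $(T,\hx)\neq(T_c,0)$. The even blocks obey $\mu_2\geq\mu_4\geq\dots\to0$, and $\mu_\rho(T,\hx)\leq\mu_\rho(T,0)$ for all $\rho$.
\item[(C)] Let $\kappa>1$, $\hx=0$ and $T<T_c$. The unstable blocks at $\Ph_*$ are exactly $\rho=2,4,\dots,\rho_{\max}(T)$, where $2\leq\rho_{\max}(T)<\infty$. As $T\to0$ one has $T\ln\rho_{\max}(T)\to2\eps_*$, where $\eps_*>0$ is the unique root of $m(\eps)=1$ and $m$ is defined in (\ref{m}).
\end{itemize}

\section{The distribution of local fields}\label{RS}

We first rewrite the RS equation as an integral equation with a positive kernel. We then construct a solution and use it to define a distance which decreases under iteration. The same estimate, linearized, controls the blocks $\rho=0,1$.

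Appendix \ref{App:K} shows that there is a kernel $K(s,\xi)>0$, $s,\xi>0$, such that for all $h$
\begin{equation}\label{K}
\int\de J\,G(J)\big[1-\cos su(h,J)\big]=\int_0^\infty\de\xi\,K(s,\xi)\,(1-\cos\xi h).
\end{equation}
With $\omega(s)=w_1(s)/s^2$ it satisfies
\begin{equation}\label{Ksym}
\omega(s)K(s,\xi)=\omega(\xi)K(\xi,s),\qquad
\int_0^\infty\de\xi\,K(s,\xi)=\psi_G(s):=\int\de J\,G(J)(1-\cos sJ).
\end{equation}
Let $\oK$ be the integral operator with this kernel. Then $\psi_\Ph=\oK(1-\mathrm{Re}\,\hat\Ph)$. Hence $\psi_\Ph\leq2\psi_G\leq C(1+s^2)$, and $\psi_\Ph(s)>0$ for all $s>0$ if $\Ph$ is non-trivial. The iteration becomes
\begin{equation}\label{ham}
\psi_{\Fm\Ph}=\oK\big(1-c\,e^{-\psi_\Ph}\big).
\end{equation}
In zero field this map is monotone and concave, which is the classical setting for uniqueness theorems \cite{Kras}. In a field $c$ changes sign, and we argue directly.

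\subsection*{Existence}

The map $\Fm$ is weakly continuous because (\ref{K}) is a bounded continuous function of $h$. Its range lies in the set of distributions with $1-\mathrm{Re}\,\hat\Ph\leq1-c+2\psi_G$. This set is convex and closed. It is also tight, since the bound vanishes continuously at $s=0$. The Schauder-Tychonoff theorem therefore provides a fixed point. All distributions in the range of $\Fm$, and their limits, are symmetric about $\hx$. For $\hx\neq0$ they are thus non-trivial.

For $\hx=0$ consider $q(\Ph)=\int\Ph(\de h)\tanh^2h=\int\de s\,w_1(1-\mathrm{Re}\,\hat\Ph)$. From (\ref{u}) and (\ref{map}) we get $\int\de s\,w_1\psi_\Ph=t_2\,q(\Ph)$. The bound $1-\cos su\leq C(1+s^2)\tanh^2u$ gives $\psi_\Ph\leq C(1+s^2)\,t_2\,q(\Ph)$. Using $x-x^2/2\leq1-e^{-x}<x$ for $x>0$, we find for non-trivial $\Ph$
\begin{equation}\label{q}
0<q(\Fm\Ph)<t_2\,q(\Ph),\qquad q(\Fm\Ph)\geq t_2\,q(\Ph)-C'q(\Ph)^2 .
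\end{equation}
If $t_2\leq1$, then $q$ decreases along every orbit. Any limit point $\mathcal Q$ has $q(\Fm\mathcal Q)=q(\mathcal Q)$ and so equals $\delta_0$. This proves (A) for $\hx=0$ and $T\geq T_c$. If $t_2>1$, then (\ref{q}) shows that no non-trivial orbit converges to $\delta_0$. Start from the distribution with characteristic function $e^{-\psi_G}$. By (\ref{Ksym}) and (\ref{ham}) the exponents decrease monotonically. This orbit hence converges, and its limit is a non-trivial fixed point.

Every fixed point has a finite first moment. To see this choose $M$ with $\bar G(M)<1$, and let $X$ be the sum of the $u_i$ coming from bonds with $|J|\leq M$. Then $X$ has finite variance. Since $|u|\leq|h|$,
\[
\E\min(|h|,R)\leq|\hx|+\E|X|+\bar G(M)\,\E\min(|h|,R),
\]
and $R\to\infty$ gives $\E|h|<\infty$.

\subsection*{Uniqueness}

Let $\Ph_*$ be a non-trivial fixed point. Put $\psi_*=\psi_{\Ph_*}$ and $f_*=1-c\,e^{-\psi_*}\geq1-e^{-\psi_*}$, so that $\psi_*=\oK f_*$. In the rest of this section integrals with the weight $\omega$ run over $(0,\infty)$. Since $\int_0^\infty\de s\,f_*/s^2=\frac\pi2\E|h|$, the function $\omega f_*(1+s^2)$ is integrable. The symmetry in (\ref{Ksym}) implies
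\begin{equation}\label{dual}
\int\omega\,f_*\,|\oK g|\leq\int\omega\,\psi_*\,|g| .
\end{equation}
We measure the distance from $\Ph_*$ by
\[
\Delta(\Ph)=\int\omega\,f_*\,|\psi_\Ph-\psi_*| .
\]
It is finite and, by dominated convergence, weakly continuous. Strict concavity of $1-e^{-x}$ gives $y\,|e^{-x}-e^{-y}|\leq(1-e^{-y})|x-y|$ for $x\geq0$ and $y>0$, with equality only if $x=0$ or $x=y$. From (\ref{ham}), (\ref{dual}) and $|c|\leq1$ we obtain
\begin{equation}\label{lyap}
\Delta(\Fm\Ph)\leq\int\omega\,\psi_*\big|e^{-\psi_\Ph}-e^{-\psi_*}\big|
\leq\int\omega\,(1-e^{-\psi_*})\,|\psi_\Ph-\psi_*|\leq\Delta(\Ph).
\end{equation}
For non-trivial $\Ph$ we have $\psi_\Ph>0$, so $\Delta(\Fm\Ph)=\Delta(\Ph)$ forces $\Delta(\Ph)=0$.

Now take any orbit, assumed non-trivial if $\hx=0$. Along it $\Delta$ decreases to a limit $\Delta_\infty$, and every limit point $\mathcal Q$ has $\Delta(\Fm\mathcal Q)=\Delta(\mathcal Q)=\Delta_\infty$. We have seen that at least one limit point is non-trivial, hence $\Delta_\infty=0$. Every limit point therefore has $\psi_{\mathcal Q}=\psi_*$, that is $\Fm\mathcal Q=\Ph_*$. By compactness every limit point is the image of a limit point, so the orbit converges to $\Ph_*$. Applied to a second fixed point this gives uniqueness, and (A) is proved.

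\subsection*{The blocks $\rho=0$ and $\rho=1$}

Let $\Ph_*$ still be non-trivial and let $\mu\neq0$ be an eigenvalue of $\oS_1$. Then $\mu\phi=\oG_1\,c\,e^{-\psi_*}\phi$ for some odd $\phi\neq0$ in $\Hs_1$. By (\ref{four}) the primitive of an odd function in $\Hs_1$ has the form
\[
\Phi(h)=\int_0^\infty\de s\,\omega(s)\,g(s)\,(1-\cos sh),\qquad\int\omega|g|^2<\infty .
\]
The primitive of $\oG_1\phi$ is $\int\de J\,G(J)\,\Phi(u(h,J))$. By (\ref{K}) and (\ref{Ksym}) it has the same form, with $g$ replaced by $\oK g$. The integrals converge absolutely, since (\ref{K}) is at most $Cs^2$ for bounded $h$. Uniqueness of the L\'evy-Khinchine representation now gives $\mu g=\oK(c\,e^{-\psi_*}g)$. With (\ref{dual}) and $xe^{-x}<1-e^{-x}$ we find
\[
|\mu|\int\omega f_*|g|\leq\int\omega\,\psi_*e^{-\psi_*}|g|<\int\omega f_*|g| .
\]
The last integral is finite by the Cauchy-Schwarz inequality. Since $\oS_1$ is compact we arrive at
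\begin{equation}\label{mu1}
\mu_0=\mu_1<1
\end{equation}
at every non-trivial saddle-point, for all temperatures and fields.

\section{Zero external field}\label{zero}

For $\hx=0$ the operator $\oP$ multiplies by $e^{-\psi_*}\in(0,1]$. Equation (\ref{EV}) is then the eigenvalue problem of the self-adjoint operator
\begin{equation}\label{He}
\mathcal H^{(\rho)}=\oP^{-1}-\oG_\rho .
\end{equation}
Since $\oP^{-1}\geq1$ and $\oG_\rho$ is compact, its spectrum below $1$ is discrete and given by the Rayleigh-Ritz principle. For $\phi=\oP^{1/2}\chi$ its quadratic form is $\|\chi\|^2-\langle\chi,\oP^{1/2}\oG_\rho\oP^{1/2}\chi\rangle$, and $\|\oP^{1/2}\oG_\rho\oP^{1/2}\|=\mu_\rho$. Hence $\mathcal H^{(\rho)}\geq1-\mu_\rho$ if $\mu_\rho\leq1$, with a zero mode if $\mu_\rho=1$, and $\mathcal H^{(\rho)}$ has a negative eigenvalue if $\mu_\rho>1$. This is the Birman-Schwinger argument familiar from Schr\"odinger operators.

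For $T\geq T_c$ we have $\oP=1$. Then $\mu_\rho=t_\rho$ for even $\rho\geq2$ and $\mu_\rho=t_{\rho+1}$ for odd $\rho$. We now take $T<T_c$. We first order the blocks of equal parity, then show that the block $\rho=2$ is unstable, and finally count the unstable blocks.

\subsection*{Blocks of equal parity}

Let $\rho'>\rho\geq1$ have the same parity. Choose a real $\phi\neq0$ in $\Hs_{\rho'}$ with $\oT_{\rho'}\phi=\mu\phi$ and $|\mu|=\mu_{\rho'}$. By (\ref{four}) all derivatives of $\phi$ are square integrable. The numbers $a_j=\sup_{[j-1,j]}(|\phi|+|\phi'|)$, $j\in\mathbb Z$, are therefore square summable. In what follows $r_j$ is the kernel of $\Hs_\rho$. The Gram matrix $\cosh^{-2\rho}(j-j')$ is bounded on $\ell^2$, so combinations of the $r_j$ with square summable coefficients lie in $\Hs_\rho$.

For even $\rho$ put $\chi=C\sum_ja_jr_j$, with $C$ so large that $\chi\geq|\phi|$. Then $\chi\pm\phi$ lie in the cone of non-negative functions. Since $|\pa_hu|\leq1$, this cone is preserved by $\oP$, $\oG_{\rho'}$ and $\oG_\rho-\oG_{\rho'}$. By induction it contains $\oT_\rho^l\chi\pm\oT_{\rho'}^l\phi$ for all $l$. Thus $|\mu|^l|\phi(h)|\leq\|\oT_\rho^l\|\,\|\chi\|$, and $\mu_{\rho'}\leq\mu_\rho$. Together with $\mu_\rho\leq t_\rho$ this gives
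\begin{equation}\label{even}
\mu_2\geq\mu_4\geq\mu_6\geq\dots\to0 .
\end{equation}
The derivation of (\ref{even}) holds for every $T$ and $\hx$.

For odd $\rho$ the function $\phi$ is odd. We use the cone of odd functions that are non-negative for $h>0$, and $\chi=C\sum_{j\geq1}a_j(r_j-r_{-j})$. Each $r_j-r_{-j}$ lies in the cone and exceeds a fixed positive multiple of $\min(h,1)$ on $[j-1,j]$. Hence $\chi\pm\phi$ lie in the cone for large $C$. Again $\oG_{\rho'}$ and $\oG_\rho-\oG_{\rho'}$ preserve it. Appendix \ref{App:uni} shows that $\Ph_*$ is a mixture of uniform distributions on intervals $[-a,a]$, $a\geq0$. For odd $\chi$ and $h>0$ we have $\int_{h-a}^{h+a}\chi=\int_{|h-a|}^{h+a}\chi$, so $\oP$ preserves the cone as well. The same induction and (\ref{mu1}) yield
\begin{equation}\label{odd}
1>\mu_1\geq\mu_3\geq\mu_5\geq\dots\qquad(\hx=0,\ T<T_c).
\end{equation}

\subsection*{The replicon block}

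Let $\Ph$ be a non-trivial zero-field solution, so that $h=\sum_iu_i$ has law $\Ph$. For bounded measurable $f$ we claim
\begin{equation}\label{flip}
\int\nu(\de u)\int\Ph(\de h)\,\big[f(h+u)-f(h-u)\big]^2\ \geq\ \int\Ph(\de h)\,\big[f(h)-f(-h)\big]^2 .
\end{equation}
By Mecke's formula for Poisson processes the left side is $\E\sum_i[f(h)-f(h-2u_i)]^2$. Fix the moduli $|u_i|$ and expand $f(h)=\sum_Sf_S\prod_{i\in S}\mathrm{sgn}\,u_i$ over finite sets $S$. The two sides become $4\sum_S|S|f_S^2$ and $4\sum_{|S|\,\mathrm{odd}}f_S^2$, which proves (\ref{flip}). This is Enflo's inequality between the edges and diagonals of a cube \cite{Enflo}.

Equality requires $f_S=0$ for $|S|\geq2$. With positive probability there are at least two non-zero moduli. Call the largest two $a\geq b$, and let $z$ be the sum of the other $u_i$. On this event equality then requires, almost surely,
\begin{equation}\label{mixed}
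f(z+a+b)-f(z+a-b)-f(z-a+b)+f(z-a-b)=0 .
\end{equation}

To connect (\ref{flip}) with the block $\rho=2$, define for $a<b$
\[
I_{a,b}(\phi)=I_{b,a}(\phi)=\int_a^b\de h\,\frac{\sinh(h-a)\sinh(b-h)}{\sinh(b-a)}\,\phi(h),
\]
and $I_{a,a}=0$. For $\phi(h)=F(\tanh h)/\cosh^4h$ this equals $\int_A^B\de X\,F(X)(X-A)(B-X)/(B-A)$, with $A=\tanh a$ and $B=\tanh b$. The choice $F=1$ followed by a translation, and the substitution $X\mapsto X\tanh J$, give respectively
\begin{equation}\label{I}
I_{a,b}(r_y)=\tfrac16\big[\tanh(b-y)-\tanh(a-y)\big]^2,\qquad
I_{a,b}\big((\pa_hu)^2\,\phi\circ u\big)=I_{u(a,J),\,u(b,J)}(\phi).
\end{equation}
Put $L=\int\Ph(\de h)\,I_{-h,h}$ and $L'=\int\nu(\de u)\,I_{-u,u}$. By (\ref{I}), $L'(\phi)=L(\oG_2\phi)$. Both functionals are non-zero, absolutely continuous, positive measures. They are finite because $I_{-h,h}(1)\leq|h|$ and $\oG_21\leq t_2$. In $\Hs_2$ they are represented by $v=\int L(\de y)\,r_y$ and $\oG_2v=\int L'(\de y)\,r_y$.

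For $f(h)=\tanh(h-y)$ inequality (\ref{flip}) reads $L'(\oP r_y)\geq L(r_y)$. Since $f(x+a)-f(x-a)$ is a strictly decreasing function of $|x-y|$, equation (\ref{mixed}) holds only for $z=y$. As $z$ is symmetric, the inequality is strict for every $y\neq0$. Integrating it against $L'(\de y)$ we get $\langle\oG_2v,\oP\oG_2v\rangle>\langle v,\oG_2v\rangle$. The Rayleigh quotient of $\oS_2$ at $\oG_2^{1/2}v$ thus exceeds one, and
\begin{equation}\label{mu2}
\mu_2>1\qquad(\hx=0,\ T<T_c).
\end{equation}
This extends the expansions around $T_c$ in \cite{JE,JEM} to the whole low-temperature phase. By (\ref{even}), (\ref{odd}) and (\ref{mu2}) the unstable blocks are $\rho=2,4,\dots,\rho_{\max}(T)$, with $\rho_{\max}(T)$ finite.

\subsection*{The number of unstable blocks}

We restore $\beta$. For large $\beta$ and $\rho\approx e^{2\beta\eps}$, the factor $(\pa_hu)^\rho$ is close to one if $|J|>|h|+\eps$ and close to zero if $|J|<|h|+\eps$. This suggests that $\oG_\rho$ turns into multiplication by
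\[
V_\eps(h)=\bar G(|h|+\eps).
\]
Appendix \ref{App:uni} shows that $\Ph_*$ converges as $T\to0$ to a non-trivial distribution $\Ph_0$. It solves the RS equation with $u=\mathrm{sgn}(hJ)\min(|h|,|J|)$. Let $\oP_0\geq0$ be convolution with $\Ph_0$ on the ordinary space $L^2(\mathbb R)$, and define for $\eps>0$
\begin{equation}\label{m}
m(\eps)=\big\|V_\eps^{1/2}\,\oP_0\,V_\eps^{1/2}\big\|=\big\|\oP_0^{1/2}\,V_\eps\,\oP_0^{1/2}\big\| .
\end{equation}
In appendix \ref{App:T0} we prove that $m$ is continuous, decreases strictly to zero, and that for even $\rho$
\begin{equation}\label{limit}
\mu_\rho\to m(\eps)\qquad\text{if}\quad T\to0\quad\text{and}\quad T\ln\rho\to2\eps>0 .
\end{equation}

It remains to show that $m(0+)>1$. Being infinitely divisible and non-trivial, $\Ph_0$ has unbounded support. Being unimodal, it then has an absolutely continuous part whose density is at least some $p_0>0$ on $[-2,2]$. The trial function $V_\eps^{1/2}\mathbf 1_{[-1,1]}$ gives $m(\eps)\geq p_0\int_{-1}^1V_\eps$. This settles the case $\int_0^1\bar G=\infty$.

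Otherwise put $\bar\Ph(x)=\Ph_0(|h|>|x|)$ and $N(x)=\nu(|u|>|x|)=\bar G(|x|)\bar\Ph(x)>0$. The proofs of $\E|h|<\infty$ and of (\ref{flip}) remain valid at $T=0$. In particular $\int N\bar\Ph<\infty$. The trial function $V_\eps^{1/2}\bar\Ph$ and monotone convergence give
\[
m(0+)\geq\frac{\int N\,\oP_0N}{\int N\,\bar\Ph}.
\]
For $f=\mathbf 1_{(x,\infty)}$ inequality (\ref{flip}) states that $\oP_0N(x)\geq\bar\Ph(x)$ for almost all $x$. Equation (\ref{mixed}) fails whenever $z+a-b<x<z+a+b$. By Fubini's theorem the inequality is therefore strict on a set of positive measure, and $m(0+)>1$.

Consequently $m(\eps)=1$ has exactly one root $\eps_*>0$. Applying (\ref{limit}) on both sides of $\eps_*$ and using (\ref{even}), we obtain the central result of this section,
\begin{equation}\label{arr}
\lim_{T\to0}T\ln\rho_{\max}(T)=2\eps_* .
\end{equation}
This completes the proof of (C).

\section{Arbitrary external field}\label{field}

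For $\hx\neq0$ the cone used for (\ref{odd}) is not available. We compare instead with the zero-field problem at the same temperature. Let $\psi_*$ and $\psi_*^0$ be the exponents of the saddle-points in (A) with and without field. Positivity of $K$ gives
\[
\psi_*=\oK\big(1-c\,e^{-\psi_*}\big)\geq\oK\big(1-e^{-\psi_*}\big).
\]
The zero-field iteration started from the characteristic function $e^{-\psi_*}$ therefore has decreasing exponents. By (A) they converge to $\psi_*^0$. Hence $\psi_*\geq\psi_*^0$ and $|c|\,e^{-\psi_*}\leq e^{-\psi_*^0}$ for all $s$. Inserting this into the quadratic form of (\ref{S}) we find
\begin{equation}\label{comp}
\mu_\rho(T,\hx)\leq\mu_\rho(T,0)\qquad\text{for all }\rho .
\end{equation}
For odd $\rho\geq3$ the right side is below one. This follows from (\ref{odd}) if $T<T_c$, and from $t_{\rho+1}<t_2\leq1$ if $T\geq T_c$. The blocks $\rho=0,1$ are covered by (\ref{mu1}), or by $t_2<1$ if $\hx=0$ and $T>T_c$. Together with (\ref{even}) this proves (B).

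Finally, $\mu_2$ is itself an eigenvalue of $\oT_2$. Otherwise $-\mu_2$ would be the only eigenvalue of $\oS_2$ of maximal modulus. For some $y$ the vector $\oG_2^{1/2}r_y$ is not orthogonal to its eigenspace. Then $\langle\oG_2^{1/2}r_y,\oS_2^l\,\oG_2^{1/2}r_y\rangle=(\oG_2\oT_2^lr_y)(y)$ would be negative for large odd $l$, although $\oG_2$ and $\oT_2$ preserve positivity. Thus $\mu_2$ is the largest eigenvalue of the equation that defines the AT-line in \cite{JE,JEM}. By (B), at every $T>0$ and $\hx$ all blocks are stable if and only if this eigenvalue is below one.

\subsection*{Examples}

\subsubsection*{The SK model}

This model is not in the class (\ref{class}), but arises from it in the limit $G=\gamma_\tau/\tau$, $\tau\to0$. The left side of (\ref{K}) becomes $s^2\tanh^2\beta h$, and $\oK$ has rank one. With $\psi=qs^2$, equation (\ref{ham}) is the usual equation for the overlap $q$, and the uniqueness in (A) corresponds to the Lata{\l}a-Guerra lemma. Since $t_k=0$ for $k>2$, we have $\mu_\rho=0$ for all $\rho\geq3$. The sequence of instabilities in (C) is therefore an effect of strong bonds.

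\subsubsection*{The VB model}

Statements (A) and (B) hold at every connectivity, and (C) for $\kappa>1$, if $p(J)$ is a centred Gaussian. They also hold for the centred Laplace, Student and symmetric stable distributions, which are scale mixtures of Gaussians. Since $\mu_4\leq t_4$, the replicon block is the only unstable one in zero field as long as $t_4\leq1<t_2$. From $m(\eps)\leq\bar G(\eps)$ we get
\[
\kappa\int_{|J|>\eps_*}\de J\,p(J)\geq1 .
\]
The bonds stronger than $\eps_*$ are thus at or above their percolation threshold.

\subsubsection*{The L\'evy spin glass}

Here (\ref{class}) holds with $\varpi(\de\tau)\propto\tau^{-1-\alpha/2}\de\tau$, and $\kappa=\infty$. All three statements apply for every $0<\alpha<2$. In particular (A) proves that the exact iteration underlying the numerical method of \cite{JEM} converges at every $T>0$. The activation energy obeys $0<\eps_*\leq(2C(\alpha)/\alpha)^{1/\alpha}$.

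\section{Summary}\label{conc}

For couplings that are scale mixtures of centred Gaussians, and at positive temperature, we have determined which blocks of the RS Hessian can become unstable. The non-trivial saddle-point, where it exists, is unique and attracts all non-trivial initial distributions. The block $\rho=0$ and the odd blocks are stable away from the critical point, and the even blocks are ordered. The AT condition of \cite{JE} is therefore the complete criterion for local stability of these models, in the sense of section \ref{model}. In zero field and for $\kappa>1$, the replicon instability is the first of an infinite sequence, counted by the Arrhenius law (\ref{arr}).

The Gaussian structure was needed for the positivity of the kernel $K$. Our proof does not cover $\pm J$ bonds, for which we do not know whether the non-trivial RS solution is unique at all $T>0$. We have also not counted the unstable even blocks in a non-zero field, where (\ref{comp}) gives only an upper bound.

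\appendix

\section{The kernel $K$}\label{App:K}

It suffices to treat $G=\gamma_\tau$. The general case follows by integrating the positive kernels against $\varpi$. We have $\beta=1$.

Put $p_\pm=\tanh(J\pm h)$. By (\ref{u}), $\pa_hu=(p_++p_-)/2$, $\pa_Ju=(p_+-p_-)/2$ and $\pa_J^2u=\pa_h^2u$. The function $\Psi=e^{isu}$ hence obeys $(\pa_J^2-\pa_h^2)\Psi=s^2p_+p_-\Psi$. The addition theorem $1+p_+p_-=(p_++p_-)\coth2J$ turns this into
\[
\big(\pa_J^2-\pa_h^2+s^2+2is\coth(2J)\,\pa_h\big)\Psi=0 .
\]
The coefficients do not depend on $h$, so $\pa_h\Psi$ solves the same equation. It decays exponentially in $h$ together with its derivatives. Therefore
\[
y_s(J)=\int\de h\;\pa_hu\;e^{isu-i\xi h}=\int\de h\;\pa_hu\,\cos(su-\xi h)
\]
satisfies
\begin{equation}\label{ode}
y_s''+\big(s^2+\xi^2-2s\xi\coth2J\big)y_s=0,\qquad y_s(0)=0,\qquad y_s'(0)=2\pi w_1(\xi).
\end{equation}
The function $y_s$ is smooth, and it and its first two derivatives grow at most linearly in $J$.

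Let $Y_s(a)=\int_0^\infty\de J\,e^{-aJ}y_s(J)$ for $a>0$, and put $A=(s-\xi)^2$ and $B=(s+\xi)^2$. Multiply (\ref{ode}) by $1-e^{-4J}$ and take the Laplace transform. The boundary terms cancel, leaving
\[
(a^2+A)\,Y_s(a)=\big((a+4)^2+B\big)\,Y_s(a+4).
\]
We iterate this relation and use $a^2Y_s(a)\to y_s'(0)$ for $a\to\infty$. The result is
\begin{equation}\label{Y}
Y_s(a)=\frac{2\pi w_1(\xi)}{a^2+A}\,e^{\Lambda},\qquad
\Lambda=\sum_{j\geq1}\ln\frac{(a+4j)^2+B}{(a+4j)^2+A}.
\end{equation}
Changing the sign of $s$ interchanges $A$ and $B$ and reverses the sign of $\Lambda$.

Now let $s,\xi>0$, so that $A<B$, and define
\[
M_\tau(s,\xi)=\int\de J\,\gamma_\tau(J)\int\de h\;\pa_hu\,\sin(su)\sin(\xi h).
\]
The inner integral is even in $J$ and equals $(y_s-y_{-s})/2$. Since $\int_0^\infty\de\tau\,e^{-\zeta\tau}\gamma_\tau(J)=e^{-a|J|}/2a$ with $a=\sqrt\zeta$, equation (\ref{Y}) gives
\begin{equation}\label{lap}
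\int_0^\infty\de\tau\,e^{-\zeta\tau}M_\tau
=\frac{\pi w_1(\xi)}{\sqrt\zeta}\left[\Big(\frac1{\zeta+A}+\frac1{\zeta+B}\Big)\sinh\Lambda
+\Big(\frac1{\zeta+A}-\frac1{\zeta+B}\Big)\cosh\Lambda\right].
\end{equation}

We use three standard facts \cite{SSV}. A function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a positive measure. This class is closed under sums, products and pointwise limits. It contains $1/b$ whenever $b>0$ has a completely monotone derivative. It follows that
\[
\Lambda=\sum_{j\geq1}\int_A^B\frac{\de v}{\zeta+8j\sqrt\zeta+16j^2+v}
\]
is completely monotone in $\zeta$, and so are $\sinh\Lambda$ and $\cosh\Lambda-1$. The other factors in (\ref{lap}) are completely monotone too. Hence (\ref{lap}) exceeds the same expression with $\Lambda=0$ by a completely monotone function. Inverting the transform and using continuity in $\tau$, we find
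\[
M_\tau(s,\xi)\geq\pi w_1(\xi)\int_0^\tau\de\tau'\,\frac{e^{-A\tau'}-e^{-B\tau'}}{\sqrt{\pi(\tau-\tau')}}>0 .
\]
Equation (\ref{lap}) also shows that $M_\tau(s,\xi)/w_1(\xi)$ is symmetric in $s$ and $\xi$.

Let $D(h)$ be the left side of (\ref{K}) for $G=\gamma_\tau$. Its derivative $D'=s\int\de J\,\gamma_\tau\,\pa_hu\,\sin su$ is an odd Schwartz function, since $\pa_hu$ and all its $h$-derivatives are $O(e^{2|J|-2|h|})$. Fourier inversion gives $D'(h)=\frac s\pi\int_0^\infty\de\xi\,M_\tau\sin\xi h$. Integrating from $0$ to $h$ we obtain (\ref{K}) with
\[
K(s,\xi)=\frac{s\,M_\tau(s,\xi)}{\pi\xi}>0 .
\]
This kernel has the symmetry (\ref{Ksym}) and is integrable in $\xi$. The second relation in (\ref{Ksym}) follows from $h\to\infty$ in (\ref{K}) and the Riemann-Lebesgue lemma.

\section{The shape of the zero-field solution}\label{App:uni}

We call a symmetric measure unimodal if it has a density that is non-increasing in $|h|$, apart from a possible atom at zero. Such measures are the mixtures of uniform distributions on centred intervals. Symmetric unimodal probability distributions are closed under mixtures, weak limits and, by Wintner's theorem, convolutions \cite{DJ}.

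Let $\hx=0$ and $\beta=1$. If $\Ph$ is symmetric and unimodal, then so is $\nu$. To check this it suffices to take $(h,J)$ distributed by Lebesgue measure on $[0,a]\times[0,b]$. Solving (\ref{u}) for $J$ gives $\pa J/\pa u=[\coth(h+u)+\coth(h-u)]/2$ at fixed $h$. Put $A=\tanh a$, $B=\tanh b$ and $U=\tanh u$. Integration over $U/B<\tanh h<A$ shows that $u$ has the density
\[
\frac12\ln\frac{(A^2-U^2)(B^2-U^2)}{U^2(1-A^2)(1-B^2)},\qquad0<U<AB,
\]
which is decreasing. For $\kappa<\infty$ the distribution $\Fm\Ph$ is a Poisson mixture of convolution powers of $\nu/\kappa$ and hence unimodal. For $\kappa=\infty$ we replace $G$ by $\min(G,M)$ and let $M\to\infty$. Iterating from a uniform distribution, we conclude from (A) that $\Ph_*$ is unimodal.

Next we restore $\beta$ and vary it. Write $\Ph\preceq\Ph'$ if $\Ph(|h|>x)\leq\Ph'(|h|>x)$ for all $x$. For symmetric unimodal $Y$ the probability of $|h+Y|>x$ is non-decreasing in $|h|$. Replacing one factor at a time, convolutions of symmetric unimodal distributions therefore respect $\preceq$, a result of Birnbaum \cite{DJ}. Furthermore $|u|$ increases with $|h|$. It also increases with $\beta$, because for $h,J\geq0$
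\[
2\beta^2\,\pa_\beta u=\theta\big(\beta(J+h)\big)-\theta\big(\beta(J-h)\big)\geq0,
\]
where $\theta(x)=x\tanh x-\ln\cosh x$ increases with $|x|$. For symmetric unimodal $\Ph\preceq\Ph'$ and $\beta\leq\beta'$ we thus have $\Fm_\beta\Ph\preceq\Fm_{\beta'}\Ph'$, using the same truncation if $\kappa=\infty$.

By (A), $\Ph_*$ is therefore increasing in $\beta$ for this order. The bound $\psi_*\leq2\psi_G$ does not depend on $\beta$ and gives tightness. For $\kappa>1$ it follows that $\Ph_*$ converges as $T\to0$ to a non-trivial unimodal distribution $\Ph_0$. Since
\begin{equation}\label{u0}
\big|u(h,J)-\mathrm{sgn}(hJ)\min(|h|,|J|)\big|\leq\frac{\ln2}{2\beta}
\end{equation}
and $|u|\leq|J|$, the $J$-integral in (\ref{map}) converges uniformly in $h$. Hence $\Ph_0$ solves the RS equation at $T=0$.

\section{The limit $T\to0$}\label{App:T0}

We have $0<m(\eps)\leq\bar G(\eps)$, and $m$ is continuous because $\eps\mapsto V_\eps$ is continuous in the supremum norm. Let $\eps<\eps'$. Outside a compact interval $V_\eps\leq m(\eps)/2$, and on that interval $V_{\eps'}\leq(1-\delta)V_\eps$ for some $\delta>0$. Hence $V_{\eps'}\leq(1-\delta)V_\eps+\delta\,m(\eps)/2$ everywhere. The second form in (\ref{m}) gives $m(\eps')<m(\eps)$.

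We turn to (\ref{limit}). Let $\beta\to\infty$ with $\rho$ even and $\ln\rho/2\beta\to\eps>0$, and fix $0<\eta<\eps$. From (\ref{u}),
\[
\frac1{|\pa_hu|}=1+\frac{e^{-2\beta|J|}+\cosh2\beta h}{\sinh2\beta|J|}.
\]
The last fraction is at least $e^{2\beta(|h|-|J|)}$, and at most $8e^{2\beta(|h|-|J|)}$ if $\beta|J|\geq1$. We split the $J$-integral in $\oG_\rho$ into three regions. For $|J|\geq|h|+\eps+\eta$ we have $(\pa_hu)^\rho\to1$ uniformly. The region $|J|\leq|h|+\eps-\eta$ has weight at most $t_2\,(1+e^{-2\beta(\eps-\eta)})^{2-\rho}$, which tends to zero since $t_2=O(\beta^2)$. The remaining strip has $G$-measure at most $4\eta\,G(\eps-\eta)$.

As $\eta$ is arbitrary, (\ref{u0}) shows that $\oG_\rho\phi\to V_\eps\phi$ uniformly for every even, bounded, uniformly continuous $\phi$. For such $\phi$ also $\oP\phi\to\oP_0\phi$ uniformly. The operators are uniformly bounded in the supremum norm, so their products converge in the same sense.

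For the lower bound take $\chi\neq0$ real, even, continuous and of compact support. Put $v=Z^{-1}\int\de y\,\chi(y)\,r_y$, where now $r_y(h)=\cosh^{-2\rho}\beta(h-y)$ and $Z=\int r_0$. Then $v\to\chi$ uniformly, and $\langle v,\phi\rangle=Z^{-1}\int\chi\phi$ in $\Hs_\rho$. Therefore
\[
\mu_\rho\geq\frac{\langle v,\oP\oG_\rho\oP v\rangle}{\langle v,\oP v\rangle}
=\frac{\int\chi\,\oP\oG_\rho\oP v}{\int\chi\,\oP v}
\ \longrightarrow\ \frac{\int\chi\,\oP_0V_\eps\oP_0\chi}{\int\chi\,\oP_0\chi}.
\]
The norms in (\ref{m}) are unchanged by restriction to even functions, because the first operator preserves positivity and commutes with reflection. The functions $\oP_0^{1/2}\chi$ are dense among the real even functions in $L^2$. The supremum of the last quotient is thus $m(\eps)$, and $\liminf\mu_\rho\geq m(\eps)$.

For the upper bound, eigenfunctions in $\Hs_\rho$ are bounded and $\oT_\rho$ preserves positivity. Hence for every $l$
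\begin{equation}\label{walk}
\mu_\rho^l\leq\sup_h\oT_\rho^l1(h)\ \longrightarrow\ \sup_h\,\E\prod_{i=1}^lV_\eps(h+X_i),
\end{equation}
where $X_i$ is a random walk with steps drawn from $\Ph_0$. Put $m'=m(\eps-\eta)$ and choose $R$ with $V_\eps\leq m'$ outside $[-R,R]$. We decompose according to the last visit of $h+X_i$ to this interval. The expectation in (\ref{walk}) is then at most
\[
m'^{\,l}+\sum_{j=1}^lm'^{\,l-j}\,\big[(\oP_0V_\eps)^j\,\mathbf 1_{[-R,R]}\big](h).
\]
For $|x-x'|\leq\eta$ we have $V_\eps(x)\leq V_{\eps-\eta}(x')$. The bracket is hence bounded by $[(\oP_0V_{\eps-\eta})^j\mathbf 1_{[-R-\eta,R+\eta]}](h')$ for every $h'$ with $|h'-h|\leq\eta$. Averaging over $h'$ and using the Cauchy-Schwarz inequality bounds it by $Cm'^{\,j}$, with $C$ independent of $h$ and $j$. Thus $\limsup\mu_\rho\leq(1+Cl)^{1/l}\,m(\eps-\eta)$. Letting $l\to\infty$ and then $\eta\to0$ completes the proof of (\ref{limit}).

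\end{document}
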